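# The Implicit Bias of Hyperbolic Hierarchy Learning: A Phase Transition and an Iterated-Logarithm Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Riemannian gradient flow and gradient descent when all classes of a hierarchy of depth $H$ are trained jointly in $\mathbb H^n$, under a ranking loss at inverse temperature $\beta$. The losses covered include the softmax objective of Nickel and Kiela with self-pairs included. Training starts in an open set of tree-like embeddings, which contains nearly margin-optimal ones. We prove a phase transition at $\beta=1$. For $\beta<1$ the loss stays bounded away from zero, although its infimum is zero. For $\beta>1$ it decays polynomially, but no faster than $t^{-(1-1/\beta)^{H-1}}$, and this exponent is attained. At the standard value $\beta=1$, the loss on a binary hierarchy is of exact order $1/\log\log\cdots\log t$, with $H-1$ logarithms. In all three cases training fails to maximize the normalized margin. By contrast, Euclidean gradient flow on the same loss converges at rate $O(1/t)$ at every depth.

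## 1 Introduction

On separable data, gradient methods keep moving after every constraint is satisfied. Where they go is their **implicit bias**. For linear predictors and homogeneous networks this bias is toward margin maximization, and the loss decays roughly like $1/t$ [3, 4].

**Hyperbolic representation learning** is motivated by the existence of low-distortion embeddings of trees [5, 6]. Whether training favors such embeddings is a separate question. Trained embeddings often drift toward the ideal boundary, where numerical precision fails [7]. Li, Kuno, Mukuta, Yang and Harada [1] began a theory of this *boundary saturation*. They treat a point moving among fixed prototypes with flat labels, and leave joint training open.

We ask the question for the data that hyperbolic space is meant to represent: *when the labels form a hierarchy and every point moves, which tree does training select, and how fast?*

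The answer comes from a competition between levels. The finest level pushes all points outward. Coarse margins can grow without bound only through angular motion, which is slowed by a factor $e^{-2r}$ at radius $r$. Progress at each level therefore delays the level above it, and the delays compound.

**Contributions.**

- We prove a trichotomy in $\beta$ for the convergence rate (Theorem 6.1). It allows arbitrary branching, unequal leaf depths, any dimension $n\ge2$, and both continuous and discrete time.
- We show that training loses margin optimality (Corollary 6.2). At $\beta=1$, reaching loss $L$ takes diameter at least $\exp^{(H-2)}(c/L)$, although diameter $H\log(1/L)+O(1)$ suffices.
- For regular hierarchies, we find the limiting tree of symmetric trajectories when $\beta>1$. We also show that the slow regime is reached from high-dimensional random initialization at large radius (Theorem 6.3).

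Here $\exp^{(k)}$ and $\log^{(k)}$ denote $k$-fold iterates.

## 2 Related Work

For **implicit bias**: the Euclidean theory [3, 4] uses homogeneity, which hyperbolic distances lack. Hirai and Sakabe [11] describe divergent gradient trajectories on Hadamard manifolds for convex objectives, and ours is not convex. The closest work is [1]. We take three ideas from it: expanding distances through Busemann functions, the second-order radial drift, and rescaling time by the angular mobility.

For **hyperbolic representation learning**: the objective is from Nickel and Kiela [2]. Sala et al. [6] bound the precision needed to represent a tree, and Mishne et al. [7] study gradients near the boundary. Papamichalis [10] studies the stability of one point among fixed anchors. Van der Klis et al. [9] show that one parametrization of a Lorentz layer needs a number of updates exponential in the tree depth. The obstruction below concerns the intrinsic dynamics, and we know of no earlier convergence rates for this setting.

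## 3 Hyperbolic Space

We use the half-space model, with points $x=(\xi,y)\in\mathbb R^{n-1}\times(0,\infty)$ and metric $(|d\xi|^2+dy^2)/y^2$. The Busemann function $r=-\log y$ serves as the radial coordinate and $\xi$ as the angular one. With $\delta_{ij}=|\xi_i-\xi_j|$, the distance $d_{ij}=d(x_i,x_j)$ satisfies
$$\cosh d_{ij}=\frac{\delta_{ij}^2+y_i^2+y_j^2}{2y_iy_j}.\tag{1}$$
Gradient flow of $L$ reads $\dot\xi_i=-y_i^2\nabla_{\xi_i}L$ and $\dot r_i=-\partial_{r_i}L$.

We fix the curvature at $-1$. In curvature $-k_0$, replace $\beta$ by $\beta/\sqrt{k_0}$ and rescale time.

## 4 Hyperbolic Hierarchical Loss

### 4.1 Setup

Let $\mathcal T$ be a rooted tree whose leaves $1,\dots,N$ are the classes. Every internal node has at least two children, and no leaf is a child of the root. We identify a node $v$ with its set of leaves and write $|v|$ for its depth. The largest depth is $H\ge2$. The smallest node containing $i$ and $j$ is $i\wedge j$. Children of the root are *top clusters*, denoted $A,B$.

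The trained variable is $X=(x_1,\dots,x_N)\in(\mathbb H^n)^N$. A *triplet at $v$* is $\theta=(i,j,k)$ with $i\wedge j=v$ and $k\notin v$. Its entries are the anchor, the positive and the negative, and $j=i$ is allowed. Its margin is $m_\theta=d_{ik}-d_{ij}$. We write $M_v$ for the smallest margin at $v$.

### 4.2 PERM Losses and Initialization

The loss is
$$L(X)=\sum_{(i,j):\ i\wedge j\ne\text{root}}\varphi_{i\wedge j}\Big(\big(e^{-\beta m_{ijk}}\big)_{k\notin i\wedge j}\Big).\tag{2}$$

**(A1)** *Each $\varphi_v$ is symmetric and $C^2$, with $\varphi_v(0)=0$ and $\partial_k\varphi_v(0)=\pi_v>0$.*

Each summand is a permutation equivariant, relative margin based (PERM) loss [8]. Cross-entropy, exponential and sum-of-softplus losses satisfy (A1), with arbitrary positive weights on the nodes. Taking $\varphi_v(w)=\log(1+\sum_kw_k)$ and $\beta=1$ gives objective (12) of [2], for the similarity $|i\wedge j|$ and summed over all ordered pairs. The term $j=i$ is the classification loss of [1] for a sample located at its prototype.

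**Definition 4.1 (Tree embedding).** Give $\mathcal T$ edge lengths such that all leaves are equidistant from the root, the root edges have length $\ell$, and all other edges have length at least $\ell$. Let $\operatorname{ht}(v)$ be the distance from $v$ to its leaves. We call $X$ a *$(K,\ell)$-tree embedding* if, for some such lengths,
$$|d_{ij}-2\operatorname{ht}(i\wedge j)|<K\quad\text{for all }i,j.$$

This is an open condition. For large $\ell$, all such edge lengths are realized in $\mathbb H^2$ with $K=2\log N+1$. To see this, number the children of each node $1,2,\dots$ and put
$$y_i=1,\qquad \xi_i=\sum_{v\ni i,\ v\neq\text{root}}(\text{number of }v)\,e^{\operatorname{ht}(\text{parent of }v)}.$$
Then $\frac12\le\delta_{ij}e^{-\operatorname{ht}(i\wedge j)}\le N$ for $i\ne j$, and (1) applies.

**(A2)** *$X(t)$ is Riemannian gradient flow, or Riemannian gradient descent $X_{\nu+1}=\exp_{X_\nu}(-\eta_\nu\operatorname{grad}L(X_\nu))$ with $0<\eta_\nu\le1$ and $\sum\eta_\nu=\infty$.*

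For descent, $t$ is the accumulated step size, and we interpolate along geodesics.

## 5 Asymptotic Expansion and Cluster Scales

### 5.1 The Two-Sided Busemann Expansion

**Lemma 5.1.** *Let $\delta_{ij}>0$, $s=y_i^2/\delta_{ij}^2$ and $s'=y_j^2/\delta_{ij}^2$. Then*
$$d_{ij}=r_i+r_j+2\log\delta_{ij}+E(s,s'),\tag{3}$$
*where $E$ is analytic near $0$ and $E=s+s'+O((s+s')^2)$.*

*Proof.* Solving (1) for $e^{d_{ij}}$ gives $2e^E=1+s+s'+\sqrt{(1+s+s')^2-4ss'}$. ∎

### 5.2 Scale Decomposition

For an internal node $v$, let $\Delta_v=\max_{i,j\in v}\delta_{ij}$. For a leaf $j\in A$, define
$$D_j^{2\beta}=\sum_{i\in A\setminus\{j\}}\pi_{i\wedge j}\delta_{ij}^{2\beta},\qquad h=\frac1N\sum_{j=1}^N\log\frac{D_j}{y_j},\qquad z_j=D_je^{-h},\qquad\zeta_j=\log\frac{z_j}{y_j}.$$
Thus $D_j$ is comparable to $\Delta_A$, and $\sum_j\zeta_j=0$. The number $z_j$ is the approximate equilibrium height of $x_j$. For leaves we set $\Delta_j=z_j$.

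For $v\subsetneq A$, and for $A$ itself, put
$$g_v=\min_{i\in v,\ k\in A\setminus v}\delta_{ik},\qquad q_v=\frac{\Delta_v}{g_v},\qquad q_A=\max_{B\ne A}\sqrt{\Delta_A\Delta_B},\qquad q_*=\min_Aq_A.$$

**Definition 5.2 (Nested regime).** Let $\epsilon=e^{-\ell}$. The set $\mathcal G$ consists of the configurations with distinct $\xi_i$ such that:

- **(G1)** $\Delta_A\le K_1\epsilon$, and $K_1^{-1}\le\delta_{ik}\le K_1$ for $i,k$ in different top clusters;
- **(G2)** $q_v\le K_1q_*$ whenever $|v|\ge2$;
- **(G3)** $|\zeta|\le K_2$;
- **(G4)** $q_A\le K_3q_*$ for every $A$.

We will choose $K_1,K_2,K_3,\ell$ in this order. Unless stated otherwise, $c$, $C$ and the constants in $O,\lesssim,\asymp$ depend only on $\mathcal T,\beta,\varphi,K_1,K_2$. The symbol $o(1)$ tends to zero as $\epsilon\to0$, uniformly in the configuration, the time and the dimension, with all $K_i$ fixed. Sums over nodes omit the root. In this section $\partial_t$ is the derivative along gradient flow.

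**Proposition 5.3 (Loss and radial drift).** *Assume (A1), and let $\chi$ be the largest $q_j$ over leaves $j$. On $\mathcal G$:*

**(a)** *$L\asymp\sum_vq_v^{2\beta}$ and $M_v=2\log(1/q_v)+O(1)$.*

**(b)** *$|\partial_t\log\delta_{ij}|$ and $|\partial_t\log D_j|$ are $O(L\chi^2)$. If $\beta<1$, then $\partial_th\asymp\chi^{2\beta}$.*

**(c)** *There is $C_1$, independent of $K_2$ and $K_3$, such that $\partial_t|\zeta|^2\le0$ whenever $|\zeta|\ge C_1$.*

For $v\subseteq A$, define the relative size $\rho_v$, the contraction rate $R_v$ and an error term:
$$\rho_v=\frac{\Delta_v}{\Delta_A},\qquad R_v=e^{-2h}\frac{q_v^{2\beta}}{\rho_v^2},\qquad\mathcal E=\sum_vq_vR_v.$$
For $|v|\ge2$, let $\bar R_v$ be the sum of $R_u$ over all $u$ that are top clusters or strict ancestors of $v$. Put $\bar R_A=0$.

**Proposition 5.4 (Angular contraction).** *Assume (A1) and $\beta\ge1$. There are locally Lipschitz functions $\tilde\Delta_v=(1+o(1))\Delta_v$ and $\tilde g_v=(1+o(1))g_v$ such that, on $\mathcal G$:*

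**(a)** $\partial_t\log\tilde\Delta_v\le-cR_v+C(\bar R_v+\mathcal E)$.

**(b)** $\partial_t\log\tilde g_v\ge-C(\bar R_v+\mathcal E)$ *for $|v|\ge2$.*

**(c)** $|\partial_t\xi_a|\lesssim\Delta_A(R_A+\mathcal E)$ *for $a\in A$.*

**(d)** $c\sum_vR_v-C\sum_AR_A\le\partial_th\le C\sum_vR_v$.

*Proof sketch.* Outside forces on a small cluster can be far stronger than its internal forces. By permutation symmetry, they act on its members in the same way, up to differences of position and height. The same forces damp the height differences, and adding a height term to the squared diameter absorbs their effect. Both propositions are proved in Appendix B. ∎

## 6 Radial and Angular Behavior

### 6.1 The Phase Transition

**Theorem 6.1 (Trichotomy).** *Assume (A1) and (A2). For every $K$ there is $\ell_0=\ell_0(\mathcal T,\beta,\varphi,K)$ such that the following holds whenever $n\ge2$ and $X(0)$ is a $(K,\ell)$-tree embedding with $\ell\ge\ell_0$. The statements hold for all large $t$, with constants that may depend on the trajectory.*

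**(a) Freezing.** *If $\beta<1$, then $\inf_tL(t)>0$, and $d_{ij}=\beta^{-1}\log t+O(1)$ for all $i\ne j$.*

**(b) Iterated logarithm.** *If $\beta=1$, then*
$$\frac{c}{\log^{(H-1)}t}\le L(t)\le\frac1{(\log^{(H-1)}t)^{c}}.$$
*If every top cluster has exactly two children, as in a binary tree, then $L(t)\asymp1/\log^{(H-1)}t$. For every tree, $d_{ij}/\log t\to1$ for all $i\ne j$, and*
$$M_v\ge\exp^{(|v|-2)}\big(c/L(t)\big)\qquad(|v|\ge2).$$

**(c) Power law.** *If $\beta>1$ and $\alpha=\beta/(\beta-1)$, then*
$$c\,t^{-(1-1/\beta)^{H-1}}\le L(t)\le t^{-c},\qquad\beta M_v\ge\alpha^{|v|-1}\log\frac1{L(t)}-C.$$

*Proof sketch.* For $\beta<1$, the radius grows so fast that the total angular motion is small. For $\beta\ge1$, a modification of $\sum_vq_v$ is a Lyapunov function, which shows that $\mathcal E$ is integrable and that the trajectory stays in $\mathcal G$. In the clock $d\tau=e^{-2h}dt$ the loss is of order $1/\tau$. At $\beta=1$, a cluster shrinks at a rate at least the inverse square of its parent's relative size. Each level therefore adds one exponential to the relation between $\tau$ and $t$. The full proof is in Appendices C.1–C.3. ∎

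### 6.2 Asymptotic Margin

Let $\operatorname{mar}(X)=\min_\theta m_\theta/\operatorname{diam}X$.

**Corollary 6.2.** *The supremum of $\operatorname{mar}$ is $1/H$. It is approached by tree embeddings, which reach loss $L$ at diameter $(H/\beta)\log(1/L)+O(1)$. Along every trajectory of Theorem 6.1, however,*
$$\operatorname{mar}(X(t))\to0\quad(\beta\le1),\qquad\limsup_{t\to\infty}\operatorname{mar}(X(t))\le\frac1{1+\alpha+\dots+\alpha^{H-1}}\quad(\beta>1).$$
*For $\beta=1$, $\operatorname{diam}X(t)\ge\exp^{(H-2)}(c/L(t))$.*

*Proof.* Let $v_0\supset\dots\supset v_H=\{i\}$ be a longest path from the root, and choose $j_k$ with $i\wedge j_k=v_k$. The margins of $(i,j_k,j_{k-1})$ sum to $d_{ij_0}$. Hence $\operatorname{diam}X\ge\sum_{k=1}^HM_{v_k}$, and $\operatorname{mar}\le1/H$.

A tree embedding with $\operatorname{ht}(v)=(H-|v|)\ell$ at internal nodes has smallest margin $2\ell+O(1)$ and diameter $2H\ell+O(1)$. The remaining claims follow from Theorem 6.1 and $\beta\min_\theta m_\theta=\log(1/L)+O(1)$. ∎

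### 6.3 Sharpness and Random Initialization

Call the problem *regular* if all leaves have depth $H$, and both $\varphi_v$ and the number of children of $v$ depend only on $|v|$. The *level* of a pair $(i,j)$ is $l=H-|i\wedge j|$. A configuration is *symmetric* if $d_{ij}=d_l$ depends only on the level.

For $n\ge N$, every sequence $0<d_1<\dots<d_H$ occurs. Take $y_i=1$ and $\xi_i=\sum_{v\ni i}\mathbf f_v$, with orthogonal vectors $\mathbf f_v$ of suitable lengths, and restrict to the affine span of the $\xi_i$.

**Theorem 6.3.** *Consider gradient flow for a regular problem satisfying (A1).*

**(a)** *If $\beta>1$ and $X(0)$ is a symmetric configuration as in Theorem 6.1, then*
$$L(t)\asymp t^{-(1-1/\beta)^{H-1}},\qquad d_l(t)=\big(1-(1-1/\beta)^l\big)\log t+O(1).$$

**(b)** *Let $\beta\ge1$ and use cross-entropy. Fix a sufficiently large radius, and draw the $x_i(0)$ independently and uniformly from a sphere of that radius. With probability tending to one as $n\to\infty$, the conclusions of Theorem 6.1 hold.*

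The proof is in Appendix C.4.

### 6.4 Comparison with Flat Space

**Proposition 6.4.** *Assume (A1), and use Euclidean distances in (2). From any configuration whose margins are all sufficiently large, gradient flow satisfies $L(t)=O(1/t)$.*

*Proof.* We use the smoothed-margin argument of [4]. The margins stay large because $L$ decreases. They are homogeneous of degree one, so Euler's identity and (A1) give $\langle X,\dot X\rangle\ge LU$, where $U=\log(1/L)-C>0$. Thus $|\dot X|\ge LU/|X|$, and
$$\dot U=|\dot X|^2/L\ge U|\dot X|/|X|.$$
So $U/|X|$ is nondecreasing, and $-\dot L=|\dot X|^2\ge cL^2$. ∎

## 7 Conclusions

Hyperbolic space contains nearly optimal embeddings of a hierarchy, but unregularized Riemannian training moves away from them. For $\beta\le1$ the rescaled metric tends to a star, in which all classes are equidistant. At $\beta=1$, boundary saturation is so severe that the diameter is a tower function of the inverse loss. Keeping the convergence exponent bounded away from zero requires an inverse temperature that grows at least linearly with the depth.

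## A Discussion and Limitations

Theorem 6.1 concerns the phase in which all triplets are already ranked correctly. Some condition on the initialization is necessary: points placed on one geodesic stay on it, and Proposition 6.4 then gives the fast rate. We do not prove that the slow rates hold from almost every initialization, and Theorem 6.3(b) does not quantify the dimension.

The proofs use the self-pairs and the full symmetric sum in (2). Negative sampling and shared encoders are not covered. For $\beta>1$, the exact exponent of a nonsymmetric trajectory remains open.

## B Proofs for Section 5

### B.1 Proof of Proposition 5.3

For a triplet $\theta=(i,j,k)$ at $v$, put $w_\theta=e^{-\beta m_\theta}$ and $\lambda_\theta=\beta w_\theta\,\partial_k\varphi_v$. Then
$$-\operatorname{grad}L=\sum_\theta\lambda_\theta\operatorname{grad}m_\theta.$$
If $i\ne j$, let $\sigma_\theta=\delta_{ij}$ and $\mathbf e_\theta=\mathbf e_k-\mathbf e_j\in\mathbb R^N$. If $i=j$, let $\sigma_\theta=z_i$ and $\mathbf e_\theta=\mathbf e_k+\mathbf e_i$.

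On $\mathcal G$ every $q_v$ is $O(\epsilon)$, and $g_v\le\Delta_u$ for every strict ancestor $u$ of $v$. For $a\in A$ and $l\ne a$ we therefore have
$$y_a\asymp z_a\asymp\Delta_Ae^{-h},\qquad y_a\lesssim\epsilon\,\delta_{al},\qquad\sigma_\theta\le\Delta_v\lesssim\epsilon\,\delta_{ik}.$$
So Lemma 5.1 applies to all pairs with $s,s'=o(1)$. For distinct $i\in A$ and $j\in B$, where $A=B$ is allowed, it gives
$$d_{ij}=2h+\log\frac{\delta_{ij}^2}{\Delta_A\Delta_B}+O(1).\tag{4}$$

A triplet has a repulsive *bond* $\{i,k\}$ and, if $i\ne j$, an attractive bond $\{i,j\}$. By (3), a bond $\{a,l\}$ moves $\xi_a$ directly away from or toward $\xi_l$, at speed
$$(2+o(1))\lambda_\theta y_a^2/\delta_{al}.\tag{5}$$

**Part (a).** By (3) and (A1),
$$\lambda_\theta=(1+o(1))\,\beta\bar w_\theta e^{-\beta\langle\mathbf e_\theta,\zeta\rangle},\qquad\bar w_\theta=\pi_v\Big(\frac{\sigma_\theta}{\delta_{ik}}\Big)^{2\beta}\Big(\frac{D_k}{D_j}\Big)^\beta.\tag{6}$$
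Let $v\subseteq A$. If $k\in B\ne A$, then $\bar w_\theta\asymp(\sigma_\theta/\Delta_A)^{2\beta}(\Delta_A\Delta_B)^\beta$. If $k\in A$, then $\bar w_\theta\asymp(\sigma_\theta/\delta_{ik})^{2\beta}$, and the smallest such $\delta_{ik}$ lies in $[g_v,2g_v]$. Hence, for fixed $i,j$,
$$\sum_k\lambda_{ijk}\asymp\sum_k\bar w_{ijk}\asymp(\sigma_\theta/\Delta_v)^{2\beta}q_v^{2\beta}.\tag{7}$$
The constants in the last comparison do not depend on $K_2$. Some pair has $\sigma_\theta=\Delta_v$, which proves (a).

**Part (b).** By (3), $(\partial_{r_i}+\partial_{r_j})d_{ij}=2-(2+o(1))(y_i^2+y_j^2)/\delta_{ij}^2$. So $\sum_a\partial_{r_a}m_\theta$ equals $2+o(1)$ if $i=j$. Otherwise it equals
$$(2+o(1))\frac{y_i^2+y_j^2}{\delta_{ij}^2}-(2+o(1))\frac{y_i^2+y_k^2}{\delta_{ik}^2}.$$
The second term is $o(1)$ times the first. For $k\notin A$ this uses $y_k/\delta_{ik}\lesssim\epsilon e^{-h}\lesssim\epsilon y_i/\delta_{ij}$. Every triplet thus contributes a net outward drift:
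$$\sum_a\partial_tr_a\asymp\sum_\theta\lambda_\theta y_i^2/\sigma_\theta^2.\tag{8}$$

By (5), $|\partial_t\xi_a|\lesssim Ly_a^2/g_a$, while $\delta_{al}\ge g_a$. This bounds $\partial_t\log\delta_{al}$, and hence $\partial_t\log D_j$. In (8), the terms with $i=j$ sum to order $\chi^{2\beta}$, and the others are $O(L\chi^2)$. Since $Nh=\sum_j(r_j+\log D_j)$, (b) follows.

**Part (c).** We have $\partial_tr=\sum_\theta\lambda_\theta(\mathbf e_\theta+o(1))$ and $\sum_j\zeta_j=0$. By (a), (b), (G2) and (G4),
$$\tfrac12\partial_t|\zeta|^2=\sum_\theta\bar w_\theta\,b_\theta e^{-b_\theta}+o(1)q_*^{2\beta},\qquad b_\theta=\beta\langle\mathbf e_\theta,\zeta\rangle.$$
In the rest of this part, constants are independent of $K_2$ and $K_3$.

Consider the triplets with $i\ne j$ in one top cluster and $k$ in another. By the definition of $D_j$,
$$\sum_i\bar w_{ijk}=(1+o(1))W_{jk},\qquad W_{jk}=(D_jD_k)^\beta/\delta_{jk}^{2\beta}.$$
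The matrix $W$ is symmetric. With $b=\beta(\zeta_k-\zeta_j)$, the ordered pairs $(j,k)$ and $(k,j)$ together contribute
$$W_{jk}\,b\,(e^{-b}-e^b)\le-2W_{jk}b^2,$$
up to $o(1)q_*^{2\beta}$. We have $W_{jk}\ge cq_*^{2\beta}$ whenever $j$ lies in a fixed top cluster of largest $\Delta_A$ and $k$ lies outside it. These pairs form a connected graph, so their total is at most $-cq_*^{2\beta}|\zeta|^2$.

All other triplets are at depth at least two. They contribute at most $Cq_*^{2\beta}$, by (7), (G2) and $be^{-b}\le1$. This proves (c). ∎

### B.2 Proof of Proposition 5.4

**Step 1: rates.** Since $\beta\ge1$, (7) gives, for a triplet at $u$,
$$\frac{\lambda_\theta y_i^2}{\sigma_\theta^2}\lesssim R_u,\qquad\text{and}\qquad\sum_k\frac{\lambda_{ijk}y_i^2}{\sigma_\theta^2}\asymp R_u\ \text{ if }\sigma_\theta\ge\Delta_u/2.\tag{9}$$
If its negative $k$ lies in $A$, then (6) and (9) give
$$\frac{\lambda_\theta y_k^2}{\delta_{ik}^2}\lesssim\begin{cases}q_u^2R_u,&u\subset A,\\ \Delta_A^2R_A,&\text{otherwise.}\end{cases}\tag{10}$$

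Let $a\in A$. A triplet at $u\subseteq A$ moves $\xi_a$ at speed $O(R_u\sigma_\theta)$, and $\sigma_\theta\le q_u\Delta_A$ if $u\ne A$. Any other triplet moves it at speed $O(\Delta_A^2R_A)$. This proves (c).

It follows that $|\partial_t\log D_a|\lesssim R_A+\mathcal E$. Combining this with (8), (9) and $\mathcal E=o(1)\sum_vR_v$ gives (d), and also
$$\partial_t\log z_a\le-c\sum_vR_v+C\sum_BR_B.\tag{11}$$
This proves (a) for leaves, with $\tilde\Delta_a=z_a$.

**Step 2: reduction to pairs.** Fix distinct $a,a'\in A$. Put $p=a\wedge a'$, $\delta=\delta_{aa'}$, $z=z_a$ and $\omega=r_a-r_{a'}=O(1)$. For a small constant $\kappa>0$, let
$$\Gamma^\pm_{aa'}=\delta^2\pm\kappa z^2\omega^2=(1+o(1))\delta^2.$$
We will prove
$$-\partial_t\Gamma^-\le C\delta^2(R_p+\bar R_p+\mathcal E),\tag{12}$$
$$\partial_t\Gamma^+\le\delta^2(-cR_p+C\bar R_p+C\mathcal E)\quad\text{if }\delta^2\ge(1-\kappa)\Delta_p^2.\tag{13}$$

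These imply (a) for internal nodes and (b), with
$$\tilde\Delta_v^2=\max_{a\ne a'\in v}\Gamma^+_{aa'},\qquad\tilde g_v^2=\min_{a\in v,\ a'\in A\setminus v}\Gamma^-_{aa'}.$$
Indeed, a maximizing pair has $p=v$ and satisfies the condition in (13). A pair in the minimum has $R_p+\bar R_p\le\bar R_v$. Derivatives of these extrema are understood at almost every time.

Set $Y=\frac12\partial_t\delta^2$ and $Z=z^2\omega\,\partial_t\omega$. By (11) and (G4),
$$\pm\tfrac12\partial_t\Gamma^\pm\le\pm Y+\kappa Z+o(1)\delta^2R_A.$$
For (13), let $S=p$. For (12), let $S$ be the union of the two children of $p$ containing $a$ and $a'$. Call a triplet *internal* if its anchor and positive both lie in $S$, and *external* otherwise.

**Step 3: internal triplets.** An internal triplet is at a node $u\subseteq p$ and has $\sigma_\theta\le2\delta$. By (5) and (9), it contributes $O(R_u\sigma_\theta\delta)$ to each of $Y$ and $Z$. If $u\ne p$, then $\sigma_\theta\le q_ug_u\le2q_u\delta$, so the contribution is $O(\delta^2\mathcal E)$. If $u=p$, it is $O(\delta^2R_p)$, which suffices for (12).

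For (13) we need the sign when $u=p$. Repulsive bonds have length $\gtrsim\Delta_p/\epsilon$, so they contribute $o(1)\delta^2R_p$ to $Y$. An attractive bond $\{a,j\}$, acting on $a$, contributes
$$(1+o(1))\frac{\lambda_\theta y_a^2}{\delta_{aj}^2}\big(\delta_{a'j}^2-\delta^2-\delta_{aj}^2\big)\le C\kappa\delta^2R_p,$$
because $\delta_{a'j}^2-\delta^2\le\kappa\Delta_p^2$. The same holds at $a'$. By (9), the bonds $\{a,a'\}$ together contribute at most $-c\delta^2R_p$.

Fix $\kappa$ small. The triplets at $p$ then contribute at most $-c\delta^2R_p$ to $Y+\kappa Z$.

**Step 4: external triplets.** If exactly one of $i,j$ lies in $S$, then $i\wedge j\supseteq p$, so $k\notin S$. If neither does, then $i\wedge j$ contains $S$ or is disjoint from it. Thus an external triplet has at most one entry in $S$. Replacing $a$ by $a'$ is a bijection $\theta\mapsto\theta'$ between the external triplets containing $a$ and those containing $a'$, and it preserves the node.

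Let $\varrho=\delta_{aj}$ if $a$ is the anchor of $\theta$, and $\varrho=\delta_{ai}$ otherwise. This is the length of the shortest bond of $\theta$ at $a$. Define $\varrho'$ for $\theta'$ in the same way. We claim that the external contribution to $\pm Y+\kappa Z$ is at most
$$C\delta^2\sum_\theta z^2\Big(\frac{\lambda_\theta}{\varrho^2}+\frac{\lambda_{\theta'}}{\varrho'^2}\Big).\tag{14}$$

If $\varrho\le4\delta$, then $\varrho'\le5\delta$. The contribution of $\theta$ is $O(\lambda_\theta z^2(\delta/\varrho+1))$, and likewise for $\theta'$. Both fit in (14).

Suppose $\varrho>4\delta$. For every leaf $l$ with $\delta_{al}\ge\varrho$, (3) gives
$$d_{al}-d_{a'l}=\omega+O(\delta/\varrho),\qquad\partial_{r_a}d_{al},\ \partial_{r_{a'}}d_{a'l}=1+O(\delta/\varrho),$$
$$\big|y_a^2\nabla_{\xi_a}d_{al}-y_{a'}^2\nabla_{\xi_{a'}}d_{a'l}\big|\lesssim\frac{z^2}{\varrho}\Big(|\omega|+\frac\delta\varrho\Big).$$
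Let $\iota=0,-1,1$ when $a$ is the anchor, the positive or the negative, respectively. Then $m_\theta-m_{\theta'}=\iota\omega+O(\delta/\varrho)$.

The arguments of $\varphi$ for $\theta$ and $\theta'$ differ by $o(1)(|\iota\omega|+\delta/\varrho)$. When $a$ is the negative, we first exchange the coordinates $a$ and $a'$, using the symmetry of $\varphi$. Since $\varphi$ is $C^2$,
$$\log(\lambda_\theta/\lambda_{\theta'})=-(\beta+o(1))\iota\omega+O(\delta/\varrho).$$
The pair $\theta,\theta'$ contributes $\iota(\lambda_\theta-\lambda_{\theta'})+O(\lambda_\theta\delta/\varrho)$ to $\partial_t\omega$. Its contribution to $\pm Y+\kappa Z$ is therefore at most
$$\lambda_\theta z^2\Big(-c\kappa\iota^2\omega^2+C|\omega|\frac\delta\varrho+C\frac{\delta^2}{\varrho^2}\Big).$$
If $\iota\ne0$, Young's inequality bounds this by $C\lambda_\theta z^2\delta^2/\varrho^2$. If $\iota=0$, group $(a,j,k)$ with $(j,a,k)$ before applying Young's inequality. The latter has $\iota=-1$, the same $\varrho$, and a comparable weight by (6). This proves (14).

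Finally, apply (9) when $a$ is the anchor or the positive, and (10) when it is the negative. The expression (14) is at most
$$C\delta^2\Big(\sum_{u\supsetneq S}R_u+\mathcal E+\epsilon^2R_A\Big).$$
Terms $o(1)R_A$ are absorbed by $\bar R_p$ if $p\ne A$, and by the $R_p$ term if $p=A$. Together with Step 3, this proves (12) and (13). ∎

## C Proofs for Section 6

### C.1 Coordinates and Discrete Time

**Coordinates.** Let $\ell_{\rm tot}=\operatorname{ht}(\text{root})$. Take $a,a'$ in different top clusters, and let $x_\circ$ be the midpoint of $x_a(0)$ and $x_{a'}(0)$. Then
$$\cosh d(x_\circ,x_i)=\frac{\cosh d_{ia}+\cosh d_{ia'}}{2\cosh(d_{aa'}/2)}\asymp e^{\ell_{\rm tot}}.$$
Some direction at $x_\circ$ makes an angle of at least $\pi/(2N)$ with the directions to all $x_i$, because $N$ caps of that radius cannot cover a great circle. Send this direction to $\infty$ and $x_\circ$ to $(0,1)$.

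The points then lie in a bounded Euclidean set. By (1),
$$y_i\asymp e^{-\ell_{\rm tot}},\qquad\delta_{ij}\asymp e^{\operatorname{ht}(i\wedge j)-\ell_{\rm tot}},$$
with constants depending only on $K$ and $N$. Hence there is $K_0=K_0(\mathcal T,\beta,\varphi,K)\ge1$ such that initially (G1)–(G4) hold with all constants equal to $K_0$, and $\Delta_A\le K_0\Delta_B$ for all $A,B$. Put $K_1=2K_0$ and $K_2=4\max(K_0,C_1)$.

**Discrete time.** Suppose the interpolated descent path lies in $\mathcal G$ on $[0,T]$. The Christoffel symbols are $O(1/y)$, and $y_i\le\delta_{ij}$. So $r_i$ and $\log\delta_{ij}$ have bounded Riemannian gradients and Hessians. The same follows for $d_{ij}$, $\log D_j$, $h$, $|\zeta|^2$ and $\log\Gamma^\pm$. The gradient and Hessian of $L$ are $O(L)=o(1)$.

During step $\nu$, put $\operatorname{err}(t)=|\operatorname{grad}L(X_\nu)|^2$. Then $\frac d{dt}L(X(t))\le-\frac12\operatorname{err}(t)$, so
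$$\int_0^T\operatorname{err}\le2L(0)=o(1).$$
Each function $f$ listed above satisfies $\frac d{dt}f(X(t))=(\partial_tf)(X_\nu)+O(\operatorname{err})$.

A step has length $o(1)$, so it changes all scales and rates by factors $1+o(1)$. In particular, a pair attaining $\tilde\Delta_v$ at $X(t)$ satisfies the condition of (13) at $X_\nu$. The bounds of Section 5 on the derivatives of these functions therefore hold along descent, with slightly changed constants and an additive $O(\operatorname{err})$. For the flow, set $\operatorname{err}=0$.

### C.2 The Trajectory Stays in the Nested Regime

In $\mathcal G$ the points are separated and the speed is bounded. It suffices to assume $X\in\mathcal G$ on $[0,T]$ and prove (G1)–(G4) there with strictly better constants. Proposition 5.3(c) does this for (G3).

Write $[f]=f(t_2)-f(t_1)$ for $t_1\le t_2$. We will repeatedly use a *barrier argument*: if $f$ is continuous and $[f]\le b$ on every interval where $f\ge b'$, then $f\le\max(f(0),b')+b$.

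**The case $\beta<1$.** Since $\chi=\max_{a\ne l}z_a/\delta_{al}$, Proposition 5.3(b) shows that $-\frac d{dt}\log\chi$ is of order $\chi^{2\beta}$, up to $O(\operatorname{err})$. Grönwall's inequality gives
$$\chi(t)^{-2\beta}\asymp\chi(0)^{-2\beta}+t.\tag{15}$$
Thus $\int\chi^2dt=o(1)$. Every $\log\delta_{ij}$ has total variation $o(1)$, and $h\ge h(0)-o(1)$. So (G1), (G2) and (G4) hold with constant $(1+o(1))K_0$, and we take $K_3=2K_0$.

**The case $\beta\ge1$.** If $R_u$ occurs in $\bar R_v$, then $\rho_v/\rho_u\le q_v$. Hence
$$R_u\le(q_u/q_v)^{2\beta}q_v^2R_v.\tag{16}$$
If $q_v\le\epsilon^{1/(2\beta)}q_u$, then $q_vR_u=o(1)q_uR_u$. Otherwise (16) gives $R_u\lesssim\epsilon R_v$. Therefore $\sum_vq_v\bar R_v=o(1)\mathcal E$.

Define $\tilde q_v$ like $q_v$, using $\tilde\Delta$ and $\tilde g$. By Proposition 5.4(a,b),
$$\frac d{dt}\sum_v\tilde q_v\le-c\mathcal E+C\sum_vq_v(\bar R_v+\mathcal E+\operatorname{err})\le-\frac c2\mathcal E+\operatorname{err}.$$
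Consequently $\int_0^T\mathcal E=o(1)$. On every subinterval of $[0,T]$, Proposition 5.4 now gives
$$[\log\Delta_v]\le\int(-cR_v+C\bar R_v)\,dt+o(1),\tag{17}$$
$$[\log g_v]\ge-C\int\bar R_v\,dt-o(1),\qquad[\log\Delta_A]\ge-C\int R_A\,dt-o(1).\tag{18}$$

*Condition (G1).* By (17), $\Delta_A(t)\le(1+o(1))K_0\epsilon\exp(-c\int_0^tR_A)$. So $\int\Delta_A(R_A+\mathcal E)\,dt=O(\epsilon)$. By Proposition 5.4(c), $\log\delta_{ik}$ changes by $o(1)$ when $i,k$ lie in different top clusters.

*Condition (G2).* On an interval where $q_v\ge q_*$, (16) gives $\bar R_v=o(1)R_v$. Then (17) and (18) give $[\log(q_v/q_*)]\le o(1)$. By the barrier argument, $q_v\le(1+o(1))K_0q_*$.

*Condition (G4).* The ratio $\max_Aq_A^2/q_*^2$ is the second largest $\Delta_A$ divided by the smallest. It equals one if there are two top clusters.

Otherwise, take distinct $A,A',B$ and an interval on which $\min(\Delta_A,\Delta_{A'})\ge J\Delta_B$. There $q_A^2,q_{A'}^2\ge Jq_B^2$, so $R_A,R_{A'}\ge J^\beta R_B$. Choose $J\ge K_0$ large in terms of the constants in (17) and (18), which do not depend on $K_3$. Both $[\log(\Delta_A/\Delta_B)]$ and $[\log(\Delta_{A'}/\Delta_B)]$ are then at most $o(1)$. The barrier argument gives $\max_Aq_A^2/q_*^2\le2J$, and we take $K_3=2J$.

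The trajectory therefore exists and stays in $\mathcal G$ for all time.

### C.3 Proof of Theorem 6.1

From now on constants may depend on the trajectory. By Proposition 5.3(a), (G2) and (G4), $L\asymp q_*^{2\beta}$.

**Part (a).** Every $\delta_{ij}$ stays within a factor $1+o(1)$ of its initial value. So $L(t)\asymp L(0)$ and $\chi\asymp e^{-h}$. The distance formula follows from (15) and (4).

**The clock.** For $\beta\ge1$, put
$$\tau=\epsilon^{-2\beta}+\int_0^te^{-2h},\qquad P_v=q_v^{2\beta}/\rho_v^2,$$
so that $R_v\,dt=P_v\,d\tau$. By (17), (18) and (G4),
$$-C\int q_*^{2\beta}d\tau-o(1)\le[\log q_*^{2\beta}]\le-c\int q_*^{2\beta}d\tau+o(1).$$
Apply the barrier argument to $\pm\log(\tau q_*^{2\beta})$. This gives
$$L\asymp P_A\asymp1/\tau.\tag{19}$$
Below, $p$ is the parent of $v$. We use $\rho_v\le q_v\rho_p$ for $|v|\ge2$, and $\rho_a\asymp e^{-h}$ for leaves.

**Part (b).** Let $\beta=1$. For $v\subsetneq A$ we have $P_v=(\Delta_A/g_v)^2\ge\rho_p^{-2}\ge1$. Put $G_k=\max_{2\le|v|\le k}P_v$. By (17)–(19) and Proposition 5.4(d),
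$$G_2\le C\tau^C,\qquad\log G_k\le C+C\int G_{k-1}\,d\tau\quad(k\ge3),\qquad h\le C+C\int G_H\,d\tau.$$
If $\tau$ were bounded, then $h$ would be bounded, contradicting the definition of $\tau$. So $\tau\to\infty$. Iterating these bounds gives
$$t=\int e^{2h}d\tau\le\exp^{(H-1)}(\tau^C).$$
If every top cluster has two children, then $g_v\ge(1-o(1))\Delta_A$ at depth two. So $G_2\le C$, and the same iteration gives $t\le\exp^{(H-1)}(C\tau)$.

In the other direction, (16) reads $R_u\le q_u^2R_v$, so $\bar R_v=o(1)R_v$. By (17) and (18),
$$\log\frac1{q_v}\ge c\int\rho_p^{-2}\,d\tau-C.$$
Since $\rho_A=1$ and $\rho_v\le q_v$, induction on the depth gives $1/q_v\ge\exp^{(|v|-1)}(c\tau)$ for $|v|\ge2$ and large $\tau$. Proposition 5.3(a) turns this into the margin bound. At a leaf of depth $H$ it gives $t\ge\exp^{(H-1)}(c\tau)$. With (19), this proves all the loss bounds.

It remains to find the distances. By Proposition 5.4(d), $\frac d{dt}h$ is of order $\sum_vR_v\asymp e^{-2h}G_H$, up to an integrable error. For internal $u$ we have $R_u\le q_u^2\sum_vR_v$ and $q_u\to0$. So (17) and (18) give $(\log G_H)/h\to0$, and hence $2h/\log t\to1$. Also $\log(1/\Delta_A)\le2\log(1/q_*)=O(\log\tau)$, while $h\ge c\tau$. Now (4) gives $d_{ij}/\log t\to1$.

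**Part (c).** Let $\beta>1$. We first prove $P_v\le C/\tau$ by induction on the depth, starting from (19). We have
$$\log P_v=(2\beta-2)\log\Delta_v-2\beta\log g_v+2\log\Delta_A.$$
So (17), (18) and the induction hypothesis give
$$[\log(\tau P_v)]\le\int(-cP_v+C/\tau)\,d\tau+o(1),$$
and the barrier argument applies. Proposition 5.4(d) then gives $h\le C\log\tau+C$. Thus $t\le C\tau^C$, which is the upper bound on $L$.

From $P_v\le C/\tau$ and $\rho_v\le q_v\rho_p$ we get $q_v^{2\beta-2}\le C\rho_p^2/\tau$. Therefore $\rho_v^2/\tau\le C(\rho_p^2/\tau)^\alpha$. By induction,
$$q_v^{2\beta}\lesssim\rho_v^2/\tau\lesssim\tau^{-\alpha^{|v|-1}}.\tag{20}$$
This is the margin bound. At a leaf of depth $H$ it gives $e^{2h}\gtrsim\tau^{\alpha^{H-1}-1}$, so $t\gtrsim\tau^{\alpha^{H-1}}$. With (19), this is the lower bound on $L$. ∎

### C.4 Proof of Theorem 6.3

**Closed equations for the distances.** Put $F_{ij}=-\partial L/\partial d_{ij}$ and $f_{ij}=F_{ij}/\sinh d_{ij}$, with $f_{ii}=0$. In the hyperboloid model,
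$$\dot x_i=\sum_jf_{ij}\big((\cosh d_{ij})\,x_i-x_j\big).$$
So the matrix $\mathsf G=(\cosh d_{ij})$ satisfies
$$\dot{\mathsf G}=\mathsf B\mathsf G+\mathsf G\mathsf B,\qquad\mathsf B=\operatorname{diag}\Big(\sum_jf_{ij}\mathsf G_{ij}\Big)-(f_{ij}).\tag{21}$$
This system does not involve $n$. It commutes with the automorphisms of $\mathcal T$, so symmetric configurations stay symmetric.

Let $N_l$ be the number of leaves below a node of depth $H-l$, and let $n_l=N_l-N_{l-1}$. For siblings $v,v'$ of depth $H-m+1$, the vector $\mathbf 1_v-\mathbf 1_{v'}$ is an eigenvector of every matrix whose entries $b_l$ depend only on the level. Its eigenvalue is $-\sum_{l=1}^mN_{l-1}(b_l-b_{l-1})$. Define
$$S_l=\cosh d_l-1,\qquad\mu_m=\sum_{l=1}^mN_{l-1}(S_l-S_{l-1}),\qquad\gamma_0=\log\mu_1,\qquad\gamma_m=\log\frac{\mu_{m+1}}{\mu_m}.$$
Each $S_l$ is a positive linear combination of $\mu_1,\dots,\mu_l$. When $\gamma_1,\dots,\gamma_{H-1}\ge0$, the $S_l$ are nondecreasing and $S_l\asymp\mu_l$.

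Let $I_m$ be $2/N$ times the sum of $\lambda_\theta$ over triplets whose positive has level at most $m$ and whose negative has level above $m$, relative to the anchor. Then $n_lF_l=I_{l-1}-I_l$ and $I_H=0$. Taking eigenvalues in (21) gives
$$\dot\gamma_0=2f_1+2\sum_l(I_{l-1}-I_l)\coth d_l,\qquad\dot\gamma_m=2N_m(f_{m+1}-f_m)\quad(1\le m<H).\tag{22}$$

**Part (a).** Drop the negative terms in (22), using that $\coth$ decreases. This gives $\dot\gamma_m\lesssim I_me^{-d_m}$ for $0\le m<H$, where $d_0=0$.

Let $v$ have depth $k=H-m\ge2$ and parent $p$. By (4) and symmetry, $g_v\asymp\Delta_p$ and $e^{d_m}\asymp e^{2h}\rho_v^2$. Also $I_m\asymp q_v^{2\beta}$ and $e^{-\gamma_m}\asymp q_v^2$. Therefore $\rho_v\asymp q_v\rho_p$, and
$$\frac d{d\tau}e^{(\beta-1)\gamma_m}\lesssim q_v^{2-2\beta}P_v\asymp\rho_p^{-2}.$$
If $\rho_p^2\gtrsim\tau^{1-\alpha^{k-2}}$, integration gives $q_v^{2\beta-2}\gtrsim\tau^{-\alpha^{k-2}}$, and hence $\rho_v^2\gtrsim\tau^{1-\alpha^{k-1}}$.

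By induction from $\rho_A=1$, both comparisons in (20) are two-sided. So $t\asymp\tau^{\alpha^{H-1}}$ and $d_{m+1}-d_m=\beta^{-1}\alpha^{-m}\log t+O(1)$. Summing over $m$ and using (19) proves (a).

**Part (b).** We first follow the flow from a regular simplex, where $\gamma=(\gamma_1,\dots,\gamma_{H-1})=0$. Use the clock $ds=dt/\mu_H$, and denote its derivative by a prime.

*The limiting system.* On compact sets of $\gamma$, (22) and $\beta\ge1$ give $(\log\mu_H)'=O(1)$ as $\mu_H\to\infty$. On such sets the equations for $\gamma$ converge uniformly to
$$\gamma_m'=2N_m\Big(\frac{I_m-I_{m+1}}{n_{m+1}S_{m+1}}+\frac{I_m-I_{m-1}}{n_mS_m}\Big).\tag{23}$$
Here $S$ and $\mu$ are normalized by $\mu_H=1$. The self-pairs have disappeared, so $I_0=0$. A triplet with levels $1\le l<l'$ has $w=(S_l/S_{l'})^\beta$. Write $\lambda_{ll'}$ for its weight and $L_\infty$ for the resulting loss, and put $f_l=F_l/S_l$.

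*The cone $\gamma\ge0$ is invariant.* For cross-entropy,
$$F_l=2\sum_{1\le l'<l}n_{l'}\lambda_{l'l}-\frac{2\beta V_l}{1+V_l},\qquad V_l=\sum_{l'>l}n_{l'}(S_l/S_{l'})^\beta.$$
If $\gamma_m=0$, then $S_m=S_{m+1}$, $V_m>V_{m+1}$, and $\lambda_{l'm}=\lambda_{l',m+1}$ for $l'<m$. So $F_{m+1}>F_m$ and $\gamma_m'>0$.

*The solution is global.* On the cone, $I_m\asymp e^{-\beta\gamma_m}$. Hence
$$\gamma_m'\lesssim I_m/S_m\lesssim1/S_{m+1}\asymp\exp\sum_{l>m}\gamma_l.$$
Downward induction on $m$ excludes blow-up.

*The loss tends to zero.* Put $\Omega_m=N_mf_m+\sum_{l>m}n_lf_l$. Then $\gamma_m'=2(\Omega_{m+1}-\Omega_m)$, and the chain rule gives
$$\frac{\partial L_\infty}{\partial\mu_m}=-\frac{Nn_m}{2N_mN_{m-1}}\Omega_m.$$
Since $L_\infty$ is homogeneous of degree zero in $\mu$, and $\mu_m\le1$,
$$-L_\infty'\asymp\sum_m\mu_m\Omega_m^2\gtrsim\sum_m\Big(\mu_m\frac{\partial L_\infty}{\partial\mu_m}\Big)^2\gtrsim\max_lF_l^2\gtrsim\max_mI_m^2\gtrsim L_\infty^2.$$
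The comparison with $F_l$ uses that $\mu_m$ is linear in $S_1,\dots,S_m$, all of which are $O(\mu_m)$. Thus $L_\infty\to0$, and every $\gamma_m\to\infty$.

*The root edges become shortest, up to a constant.* This is vacuous for the limiting system if $H=2$. Otherwise let $U=\min_{1\le m\le H-2}(\gamma_m+bm)$, with $b$ a large constant. Suppose $U\le\gamma_{H-1}$ at all late times.

At a minimizing index $m$, we have $I_{m-1}\le I_m/2$ and $I_{m+1},I_{H-1}\lesssim I_m$. Since $S_{m+1}/S_m\to\infty$, (23) gives $\gamma_m'\gtrsim I_m/S_m$. On the other hand, $\gamma_{H-1}'\lesssim I_m/S_{H-1}$. So eventually $U'\ge2\gamma_{H-1}'$. This contradicts $U\le\gamma_{H-1}\to\infty$. Hence, at arbitrarily late times, $\gamma_m\ge\gamma_{H-1}-bH$ for all $m\ge1$.

*Return to finite radius.* Fix such a late time $s$. By Grönwall's inequality, the flow from any sufficiently large regular simplex has $\gamma(s)$ within $1$ of the limiting solution, and $d_1(s)$ as large as we wish. Moreover $d_{m+1}-d_m=\gamma_m+O(1)$.

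Give the edges of $\mathcal T$ the lengths $(d_{m+1}-d_m)/2$, and shorten the root edges by a constant so that they are shortest. The configuration is then a $(K,\ell)$-tree embedding, with $K$ depending only on $\mathcal T$ and $\beta$. Choosing $s$ late enough ensures $\ell\ge\ell_0(K)$.

For independent uniform points on a sphere of fixed radius $r$, every $\cosh d_{ij}$ tends in probability to $\cosh^2r$ as $n\to\infty$. These are the distances of a regular simplex. The system (21) and the threshold $\ell_0$ do not depend on $n$, and Definition 4.1 is an open condition on the distances. By continuous dependence, with probability tending to one the flow reaches a configuration to which Theorem 6.1 applies. ∎
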